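# Almost sure strong convergence for equilibrium problems with a dual solution from one noisy subgradient per step, and its exact cost on monotone problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems in a separable Hilbert space when only noisy subgradients are available. We propose an inertial method that uses one sample and one projection onto the feasible set per iteration. Its iterates converge strongly, with probability one, to a solution. The assumptions are that a dual (Minty) solution exists, that the bifunction is norm upper semicontinuous in its first variable, and that the second moment of the samples grows at most quadratically. No monotonicity, Lipschitz-type condition or weak continuity is required. We then determine the cost of almost sure convergence for bounded feasible sets and bounded unbiased samples. Among methods that converge almost surely on solvable pseudomonotone problems, the best bound on the expected dual gap of monotone problems, valid for all sample sizes $n$, has order $\sqrt{\ln\ln n/n}$ instead of the classical $1/\sqrt n$.

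**Keywords:** equilibrium problem; dual solution; inertial method; stochastic approximation; strong convergence; convergence rate.

## 1 Introduction

Throughout, $H$ is a separable real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. The equilibrium problem [3, 16] and its dual are

$$\text{find } x^*\in C \text{ with } f(x^*,z)\ge 0\quad\forall z\in C, \tag{EP}$$

$$\text{find } u\in C \text{ with } f(z,u)\le 0\quad\forall z\in C. \tag{DEP}$$

Their solution sets are denoted by $S$ and $S_D$. Pseudomonotonicity of $f$ gives $S\subset S_D$. Hence, for a solvable problem, the assumption $S_D\ne\emptyset$ is weaker than pseudomonotonicity.

The standard tool for (EP) is the extragradient method [18], which solves two convex subproblems per iteration under a Lipschitz-type condition. Thang and Tuan [22] objected that the strongly convergent methods of [9] need monotonicity and pay for two subproblems. They gave an inertial method with adaptive step sizes for pseudomonotone problems. That method still solves two subproblems, and it assumes the Lipschitz-type condition and weak upper semicontinuity of $f(\cdot,z)$. Its inertial term is cut back to a vanishing length and treated as an error, while strong convergence comes from shrinking towards the origin.

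Other methods trade one restriction for another. The one-projection method of [19] needs a paramonotonicity-type assumption. The shrinking projection methods of [20] need only a dual solution in place of monotonicity, but use line searches, weak continuity and a growing intersection of half-spaces.

In market models such as the one in [22], the data are often observed with noise. For stochastic variational inequalities in $\mathbb R^d$, almost sure convergence results are known in the following cases:

- monotone operators, by regularization [13];
- strengthened forms of pseudomonotonicity [12];
- Lipschitz pseudomonotone operators, with growing batches of samples [11];
- unconstrained Lipschitz problems under a Minty condition, with two step-size sequences [10].

See also [24] for recent work on the monotone case. Averaging gives the optimal gap $O(1/\sqrt n)$ for convex–concave problems [17], but in infinite dimensions averages need not converge strongly even without noise [2]. This leads to the following question.

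*Can strong convergence be obtained from a single noisy subgradient per iteration, with a dual solution in place of monotonicity and with no Lipschitz-type or weak continuity assumption? If so, how much speed must be given up?*

We answer the first part affirmatively in Theorem 3.1. Here convergence is produced by the inertial term itself, which is clipped at a family of fixed radii. Without this term the method fails even in $\mathbb R^2$. To our knowledge the theorem is new already in finite dimensions. For bounded $C$, bounded unbiased samples and $f$ Lipschitz in its first variable, Theorem 3.2 adds a rate of order $n^{-1/4}$ up to logarithms.

Theorems 3.3 and 3.4 answer the second part for bounded $C$ and bounded unbiased samples. Almost sure convergence on pseudomonotone problems costs exactly a factor of order $\sqrt{\ln\ln n}$ in the rate on monotone problems.

Several ingredients have earlier sources. Our clipping recursion is the discrete stop operator of hysteresis theory, and its energy inequality is classical there [14]. Clipped momentum with one radius appears in nonconvex optimization in [5]. Forcing convergence by working at infinitely many scales is akin to the point–slice game of [7]. The constraint is handled by a reduction from [6]. Our lower bound adapts the argument behind Farrell's theorem on sequential tests [8], and a similar iterated logarithm occurs in model selection [23].

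Section 2 contains definitions and auxiliary lemmas. Section 3 presents the algorithms and their analysis. Section 4 gives examples, including games in which each player observes only its own cost.

## 2 Preliminaries

We write $P_K$ for the metric projection onto a closed convex set $K$, and $B(c,r)$ for a closed ball.

**Definition 2.1.** The bifunction $f$ is

1. *monotone* if $f(x,z)+f(z,x)\le0$ for all $x,z\in C$;
2. *pseudomonotone* if $f(x,z)\ge0$ implies $f(z,x)\le0$ for all $x,z\in C$.

**Definition 2.2.** The primal and dual gaps of $x\in C$ are

$$\operatorname{Gap}_P(x)=\sup_{z\in C}\big(-f(x,z)\big),\qquad \operatorname{Gap}_D(x)=\sup_{z\in C}f(z,x).$$

Both are nonnegative. They vanish exactly on $S$ and on $S_D$, respectively.

For $w,g\in H$ put

$$d(w,g)=\begin{cases}g,& w\in C,\\[2pt] g+\|g\|\,\dfrac{w-P_Cw}{\|w-P_Cw\|},& w\notin C.\end{cases}$$

**Lemma 2.1** (cf. [6]). *We have $\|d(w,g)\|\le2\|g\|$ and*

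$$\langle g,P_Cw-z\rangle\le\langle d(w,g),w-z\rangle\qquad\forall z\in C.$$

*Proof.* Only the second inequality for $w\notin C$ needs an argument. Let $y=P_Cw$ and $\nu=(w-y)/\|w-y\|$. The right side minus the left side equals

$$\langle g,w-y\rangle+\|g\|\,\|w-y\|+\|g\|\langle\nu,y-z\rangle .$$

This is nonnegative by the Cauchy–Schwarz inequality and the characterization of $P_C$. ∎

**Lemma 2.2** ([25]). *Let $\|d_t\|\le 2G$, $p_1=c$ and $p_{t+1}=P_{B(c,r)}\big(p_t-\frac{r}{2G\sqrt N}d_t\big)$. Then*

$$\sum_{t=1}^N\langle d_t,p_t-z\rangle\le 2Gr\sqrt N\qquad\forall z\in B(c,r).$$

**Lemma 2.3** ([15, 1]).

(i) *Let $\{X_n\}$ be square integrable martingale differences in a separable Hilbert space. Then $\mathbb E\|\sum_{n\le N}X_n\|^2=\sum_{n\le N}\mathbb E\|X_n\|^2$. If $\sum_n\mathbb E\|X_n\|^2<\infty$, then $\sum_nX_n$ converges almost surely (a.s.).*

(ii) *Let $Z_1,\dots,Z_N$ be adapted real random variables with $|Z_t|\le b$ and nonnegative conditional means. Then $\mathbb P(\sum_tZ_t\le-a)\le\exp(-a^2/(2Nb^2))$ for all $a>0$.*

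## 3 Main results

The bifunction is accessed through an oracle. At a point $y\in C$ it returns a random estimate of a subgradient of $f(y,\cdot)$ at $y$.

**Algorithm 3.1.**

**Initialization:** Choose $x_1\in C$ and step sizes $\lambda_n>0$. Choose weights $\theta_k>0$ with $\theta:=\sum_{k\ge1}\theta_k<\infty$, radii $\rho_k>0$ with $\rho_k\to0$, and a nondecreasing sequence of positive integers $K_n\to\infty$. Put $s_1^k=0$ for all $k$.

**Iterative Steps:**

**Step 1.** Compute

$$w_n=x_n+\sum_{k\le K_n}\theta_ks_n^k,\qquad y_n=P_Cw_n .$$

**Step 2.** Call the oracle at $y_n$ to obtain $g_n$, and put

$$x_{n+1}=x_n-\lambda_n\,d(w_n,g_n).$$

**Step 3.** Update the inertial vectors by

$$s_{n+1}^k=P_{B(0,\rho_k)}\big(s_n^k+x_{n+1}-x_n\big)\qquad(k\le K_n),$$

and keep $s_{n+1}^k=0$ for $k>K_n$. Increase $n$ by one and go to Step 1.

Let $\mathcal F_n$ be the information available just before $g_n$ is drawn. Put $v_n=\mathbb E[g_n\mid\mathcal F_n]$ and $\xi_n=g_n-v_n$.

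**Condition 3.1.**

(B1) $S_D\neq\emptyset$.

(B2) If $z_n\to x$ in norm within $C$, $z\in C$ and $\limsup_n f(z_n,z)\ge0$, then $f(x,z)\ge0$.

(B3) There are deterministic $\varepsilon_n,\sigma_n\ge0$ such that, almost surely,

$$f(y_n,z)\ge\langle v_n,z-y_n\rangle-\varepsilon_n\quad\forall z\in C,\qquad \mathbb E[\|g_n\|^2\mid\mathcal F_n]\le\sigma_n^2(1+\|y_n\|^2).$$

(B4) $\sum_n\lambda_n=\infty$, $\ \sum_n\lambda_n^2\sigma_n^2<\infty$ and $\sum_n\lambda_n\varepsilon_n<\infty$.

**Remark 3.1.**

1. Condition (B2) holds whenever each $f(\cdot,z)$ is upper semicontinuous in the norm topology.
2. For an unbiased oracle with constant $\sigma_n$, the choice $\lambda_n=1/n$ satisfies (B4). No constant of the problem has to be known.
3. Step 3 only rescales vectors. The number $K_n$ of inertial vectors is unbounded, but it may grow arbitrarily slowly.

The analysis rests on a deterministic lemma. For $z\in C$ and $k\le K_n$ define

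$$V_n(z)=\|x_n-z\|^2+\sum_k\theta_k\|s_n^k\|^2,\qquad e_n^k=s_n^k+x_{n+1}-x_n-s_{n+1}^k,$$

and put

$$\Gamma_n=\sum_{k\le K_n}\theta_k\rho_k\|e_n^k\|.$$

Thus $e_n^k$ is the part removed by clipping, and

$$(x_{n+1}-s_{n+1}^k)-(x_n-s_n^k)=e_n^k\qquad(k\le K_n). \tag{1}$$

**Lemma 3.1.** *Let Algorithm 3.1 be run with an arbitrary sequence $\{g_n\}\subset H$.*

(i) *For every $z\in C$,*

$$V_{n+1}(z)+2\Gamma_n+2\lambda_n\langle g_n,y_n-z\rangle\le V_n(z)+4(1+\theta)\lambda_n^2\|g_n\|^2. \tag{2}$$

(ii) *If $\sum_n\Gamma_n<\infty$, then $\{x_n\}$, $\{w_n\}$ and $\{y_n\}$ converge strongly.*

*Proof.* (i) Write $\Delta=x_{n+1}-x_n$ and let $k\le K_n$. Either $e_n^k=0$, or $\|s_{n+1}^k\|=\rho_k$ and $e_n^k$ is a positive multiple of $s_{n+1}^k$. In both cases $\langle s_{n+1}^k,e_n^k\rangle=\rho_k\|e_n^k\|$. Taking squared norms in $s_{n+1}^k+e_n^k=s_n^k+\Delta$ gives

$$\|s_{n+1}^k\|^2+2\rho_k\|e_n^k\|\le\|s_n^k\|^2+2\langle\Delta,s_n^k\rangle+\|\Delta\|^2 .$$

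Multiply by $\theta_k$, sum over $k\le K_n$, and add the expansion of $\|x_n+\Delta-z\|^2$. Since $s_n^k=s_{n+1}^k=0$ for $k>K_n$, we obtain

$$V_{n+1}(z)+2\Gamma_n\le V_n(z)+2\langle\Delta,w_n-z\rangle+(1+\theta)\|\Delta\|^2 .$$

As $\Delta=-\lambda_nd(w_n,g_n)$, Lemma 2.1 yields (2).

(ii) Fix $k$. For large $n$ we have $k\le K_n$ and $\|e_n^k\|\le\Gamma_n/(\theta_k\rho_k)$. By (1), the sequence $\{x_n-s_n^k\}_n$ converges strongly. Since $\|s_n^k\|\le\rho_k$,

$$\limsup_{m,n\to\infty}\|x_m-x_n\|\le2\rho_k .$$

Letting $k\to\infty$ shows that $\{x_n\}$ is Cauchy. Hence every sequence $\{s_n^k\}_n$ converges as well. Because $\sum_k\theta_k\rho_k<\infty$, dominated convergence shows that $\{w_n\}$ converges. So does $y_n=P_Cw_n$. ∎

We can now state the first main result.

**Theorem 3.1.** *Under Condition 3.1, the sequence $\{y_n\}$ generated by Algorithm 3.1 converges strongly, with probability one, to a random point of $S$.*

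*Proof.* Fix $u\in S_D$.

**Claim 1.** $\sum_n\mathbb E\Gamma_n<\infty$ and $\sum_n\lambda_n^2\,\mathbb E\|g_n\|^2<\infty$.

We have $\|y_n-u\|\le\|w_n-u\|\le\|x_n-u\|+\sum_k\theta_k\rho_k$. Thus there is a deterministic $c_0$ with $1+\|y_n\|^2\le c_0(1+V_n(u))$. Put $a_n=\mathbb EV_n(u)$. By (B3),

$$\mathbb E\|g_n\|^2\le c_0\sigma_n^2(1+a_n). \tag{3}$$

By induction, $x_n$, $y_n$ and $g_n$ are square integrable. Since $f(y_n,u)\le0$, condition (B3) also gives

$$\mathbb E\langle g_n,y_n-u\rangle=\mathbb E\langle v_n,y_n-u\rangle\ge-\varepsilon_n .$$

Set $b_n=4(1+\theta)c_0\lambda_n^2\sigma_n^2$. Taking expectations in (2), we get

$$(1+a_{n+1})+2\,\mathbb E\Gamma_n\le(1+b_n)(1+a_n)+2\lambda_n\varepsilon_n. \tag{4}$$

By (B4),

$$1+a_n\le\Big(1+a_1+2\sum_i\lambda_i\varepsilon_i\Big)\prod_i(1+b_i)<\infty$$

uniformly in $n$. Summing (4) gives the first assertion, and (3) gives the second.

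**Claim 2.** Almost surely, $\{y_n\}$ converges strongly to some $y^*\in C$, and the three series

$$\sum_n\lambda_n^2\|g_n\|^2,\qquad\sum_n\lambda_n\xi_n,\qquad\sum_n\lambda_n\langle\xi_n,y_n\rangle \tag{5}$$

converge.

Claim 1 and Lemma 3.1(ii) give the convergence of $\{y_n\}$ and of the first series. Since $\mathbb E\|\xi_n\|^2\le\mathbb E\|g_n\|^2$, Lemma 2.3(i) applies to the second series. For each integer $R$ it also applies to $\sum_n\lambda_n\langle\xi_n,y_n\rangle\mathbf 1_{\{\|y_n\|\le R\}}$. As $\{y_n\}$ is a.s. bounded, the third series converges a.s.

**Claim 3.** $y^*\in S$ almost surely.

Fix an outcome for which Claim 2 and the first inequality of (B3), for all $n$, hold. Let $z\in C$ be arbitrary. Summing (2) gives

$$2\sum_{n\le N}\lambda_n\langle g_n,y_n-z\rangle\le V_1(z)+4(1+\theta)\sum_{n\ge1}\lambda_n^2\|g_n\|^2\qquad\forall N. \tag{6}$$

On the other hand, (B3) gives

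$$f(y_n,z)\ge-\langle g_n,y_n-z\rangle+\langle\xi_n,y_n\rangle-\langle\xi_n,z\rangle-\varepsilon_n .$$

By (5), (6) and (B4), the partial sums of $\sum_n\lambda_nf(y_n,z)$ are bounded below. Since $\sum_n\lambda_n=\infty$, it follows that $\limsup_nf(y_n,z)\ge0$. Now (B2) yields $f(y^*,z)\ge0$. ∎

**Remark 3.2.** Suppose that exact subgradients $v(x)\in\partial f(x,\cdot)(x)$ are available and locally bounded. Then no growth condition is needed. Indeed, the bifunction $f(x,z)/\max\{1,\|v(x)\|\}$ has the same sets $S$ and $S_D$ and inherits (B2). Its normalized subgradients satisfy (B3) with $\sigma_n=1$ and $\varepsilon_n=0$.

This covers the problems of [22]. There $f$ is defined on $H\times H$, each $f(x,\cdot)$ is convex and continuous, (B1) and (B2) hold, and

$$f(x,z)-f(x,\bar x)\le f(\bar x,z)+c_1\|x-\bar x\|^2+c_2\|\bar x-z\|^2 .$$

For $x$ near $\bar x$, the convex functions $f(x,\cdot)-f(x,\bar x)$ vanish at $\bar x$ and have a common upper bound near $\bar x$. They therefore have a common Lipschitz constant near $\bar x$, so $v$ is locally bounded. Unlike in [22], our limit need not be the solution of minimum norm.

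For the quantitative results we work in the usual bounded setting.

**Condition 3.2.** There are $D,G>0$ such that $\operatorname{diam}C\le D$ and every oracle call at a point $y\in C$ returns a vector $g$ with $\|g\|\le G$. The conditional mean $v$ of $g$, given the past, satisfies $f(y,z)\ge\langle v,z-y\rangle$ for all $z\in C$.

**Theorem 3.2.** *Assume (B1) and Condition 3.2, and let $f(\cdot,z)$ be $L$-Lipschitz on $C$ for every $z\in C$. Run Algorithm 3.1 with*

$$\lambda_n=\frac1{\sqrt n\,\ln(n+1)},\qquad\theta_k=k^{-2},\qquad\rho_k=2^{-k},\qquad K_n=\lceil\log_2(n+1)\rceil .$$

*Then $\{y_n\}$ converges strongly to a point of $S$ almost surely. Moreover, for every perfect square $N\ge4$,*

$$\frac1N\sum_{n=N}^{2N-1}\mathbb E\operatorname{Gap}_P(y_n)\le c\,\frac{\ln^3N}{N^{1/4}},$$

*where $c$ depends only on $G$, $D$ and $L$.*

*Proof.* Convergence follows from Theorem 3.1. Below, $c$ denotes constants depending only on $G,D,L$. Fix $u\in S_D$. Taking expectations in (2) gives $\sup_n\mathbb EV_n(u)\le c$ and $\sum_n\mathbb E\Gamma_n\le c$.

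Write $N=T^2$ and split $\{N,\dots,2N-1\}$ into $T$ blocks $W$ of $T$ consecutive indices. Let $k=\lceil\frac12\log_2T\rceil$, so that $1\le k\le K_N$, and put

$$h_W=\rho_k+\frac1{\theta_k\rho_k}\sum_{n\in W}\Gamma_n .$$

Then

$$\sum_W\mathbb Eh_W\le T\rho_k+ck^2/\rho_k\le c\sqrt T\ln^2T. \tag{7}$$

**Claim 1.** If $W=\{a,\dots,a+T-1\}$ and $a\le n\le a+T$, then $\|x_n-x_a\|\le2h_W$ and $\|y_n-y_a\|\le7h_W$.

By (1), $\|x_n-x_a\|\le2\rho_k+\sum_{t\in W}\|e_t^k\|\le2h_W$. For $i\le k$, identity (1) then gives

$$\|s_n^i-s_a^i\|\le2h_W+\sum_{t\in W}\|e_t^i\|.$$

For $i>k$ we have $\|s_n^i-s_a^i\|\le2\rho_k\le2h_W$. Since $\theta<2$,

$$\|y_n-y_a\|\le\|w_n-w_a\|\le2(1+\theta)h_W+\rho_k^{-1}\sum_{t\in W}\Gamma_t\le7h_W .$$

**Claim 2.** Put $\eta_W=|\sum_{n\in W}\lambda_n\langle\xi_n,y_n-u\rangle|+D\|\sum_{n\in W}\lambda_n\xi_n\|$. Then

$$\sum_{n\in W}\lambda_n\operatorname{Gap}_P(y_n)\le\tfrac12\big(V_a(u)-V_{a+T}(u)\big)+c\,h_W+c\sum_{n\in W}\lambda_n^2+\eta_W. \tag{8}$$

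For $z\in C$, Condition 3.2 and (2) give

$$-\sum_{n\in W}\lambda_nf(y_n,z)\le\tfrac12\big(V_a(z)-V_{a+T}(z)\big)+c\sum_{n\in W}\lambda_n^2+\eta_W .$$

Furthermore,

$$V_a(z)-V_{a+T}(z)=V_a(u)-V_{a+T}(u)+2\langle x_a-x_{a+T},u-z\rangle ,$$

and the last term is at most $4Dh_W$. Finally, $\sum_{n\in W}\lambda_n\le1$. Comparing each $y_n$ with $y_a$ by Claim 1 and the Lipschitz assumption, we get

$$\sum_{n\in W}\lambda_n\operatorname{Gap}_P(y_n)\le\sup_{z\in C}\Big(-\sum_{n\in W}\lambda_nf(y_n,z)\Big)+14Lh_W .$$

These three relations prove (8).

By Lemma 2.3(i), $\mathbb E\eta_W\le2GD(\sum_{n\in W}\lambda_n^2)^{1/2}\le c/\sqrt T$. Sum (8) over the blocks and take expectations. The terms $V_a(u)$ telescope, so (7) gives

$$\sum_{n=N}^{2N-1}\lambda_n\,\mathbb E\operatorname{Gap}_P(y_n)\le c\sqrt T\ln^2T .$$

In this range $\lambda_n\ge1/(cT\ln T)$, which completes the proof. ∎

We turn to the cost of almost sure convergence on monotone problems. The next method lets Algorithm 3.1 supply convergent centres. It then looks for an accurate point in ever smaller balls around each centre.

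**Algorithm 3.2.**

**Initialization:** Start Algorithm 3.1 with $\lambda_n=1/n$. For $j\ge1$ put

$$I_j=\big\lceil\sqrt{\ln(j+2)}\big\rceil,\qquad N_j=\lfloor2^j/I_j\rfloor .$$

**Iterative Steps:** Stage $j=1,2,\dots$ is as follows, with $I=I_j$ and $N=N_j$.

**Step 1.** Perform $2^j$ further iterations of Algorithm 3.1. Let $c_j$ be the last point $y_n$ obtained, and put $r=D$.

**Step 2.** Perform $I$ trials. In each trial put $p_1=c_j$. For $t=1,\dots,N$, call the oracle at $q_t=P_Cp_t$ to obtain $g_t$, and put

$$d_t=d(p_t,g_t),\qquad p_{t+1}=P_{B(c_j,r)}\Big(p_t-\frac{r}{2G\sqrt N}\,d_t\Big).$$

Let $\bar q$ and $\bar d$ be the averages of the $q_t$ and of the $d_t$. *Accept* the trial if $r=D$ or $\|\bar d\|\le16G\sqrt{I/N}$. After an accepted trial, replace $r$ by $r/2$.

**Step 3.** Let $\hat c_j$ be the point $\bar q$ of the last accepted trial.

The output $\hat y_n$ after $n$ oracle calls is the point $\hat c_j$ of the last completed stage. If no stage is complete, $\hat y_n=x_1$.

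**Theorem 3.3.** *Assume Condition 3.2, and let $f(x,\cdot)$ be convex and lower semicontinuous for each $x\in C$.*

(i) *If $f$ is monotone, then for all $n\ge1$,*

$$\mathbb E\operatorname{Gap}_D(\hat y_n)\le160\,GD\sqrt{\frac{\ln(2+\log_2n)}{n}} .$$

(ii) *If $f$ is pseudomonotone, (B2) holds and $S\ne\emptyset$, then $\{\hat y_n\}$ converges strongly to a point of $S$ almost surely.*

*Proof.* Within a trial, write $v_t$ for the conditional mean of $g_t$, and $\xi_t=g_t-v_t$.

**Claim 1.** If $f$ is monotone, then $\mathbb E\operatorname{Gap}_D(\hat c_j)\le20GD\sqrt{I/N}$.

For a trial of stage $j$, put

$$\eta=\Big|\frac1N\sum_t\langle\xi_t,q_t-c_j\rangle\Big|+D\Big\|\frac1N\sum_t\xi_t\Big\|.$$

By Lemma 2.3(i), $\mathbb E\eta^2\le4G^2D^2/N$. For $z\in C$, convexity, monotonicity and Lemma 2.1 give

$$f(z,\bar q)\le-\frac1N\sum_tf(q_t,z)\le\frac1N\sum_t\langle v_t,q_t-z\rangle\le\frac1N\sum_t\langle d_t,p_t-z\rangle+\eta .$$

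If $r=D$, then $z\in B(c_j,r)$, and Lemma 2.2 bounds the last average by $2GD/\sqrt N$. For any other accepted trial, this average equals

$$\frac1N\sum_t\langle d_t,p_t-c_j\rangle+\langle\bar d,c_j-z\rangle\le\frac{2GD}{\sqrt N}+16GD\sqrt{I/N}.$$

So every accepted trial satisfies $\operatorname{Gap}_D(\bar q)\le18GD\sqrt{I/N}+\eta$. The expected maximum of $\eta$ over the $I$ trials is at most $(4IG^2D^2/N)^{1/2}$. This proves the claim.

Now $N\ge2^j/(2I)$ and $I^2\le4\ln(j+2)$, so $I/N\le8\ln(j+2)/2^j$. Stage $j$ uses a deterministic number of calls between $2^j$ and $2^{j+1}$. If it is the last stage completed after $n$ calls, then $2^j\le n<2^{j+3}$, and (i) follows. If no stage is complete, then $n\le3$, and (i) follows from $\operatorname{Gap}_D(x_1)\le GD$.

From now on assume the hypotheses of (ii). Then $\emptyset\ne S\subset S_D$, and $S_D$ is closed and convex. Put $\delta_j=\operatorname{dist}(c_j,S_D)$. Call a trial of stage $j$ *bad* if it is rejected although its radius satisfies $r\ge2\delta_j$.

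**Claim 2.** Given the history before a trial, the probability that it is bad is at most $e^{-8I}$.

Suppose $r\ge2\delta_j$ and let $u=P_{S_D}c_j$. Both $r$ and $u$ are determined by the history. Since $c_j\in C$, we have $\|q_t-c_j\|\le r$. Hence $Z_t=\langle g_t,q_t-u\rangle$ satisfies $|Z_t|\le3Gr/2$. Its conditional mean is at least $-f(q_t,u)\ge0$. By Lemma 2.3(ii), with conditional probability at least $1-e^{-8I}$,

$$\sum_tZ_t>-6Gr\sqrt{IN}. \tag{9}$$

If $\bar d=0$, the trial is accepted. Otherwise $z=u-\frac r2\,\bar d/\|\bar d\|$ lies in $B(c_j,r)$. Lemmas 2.2 and 2.1 give

$$2Gr\sqrt N\ge\sum_t\langle d_t,p_t-u\rangle+\frac{rN}2\|\bar d\|\ge\sum_tZ_t+\frac{rN}2\|\bar d\| .$$

Under (9) we conclude that $\|\bar d\|\le4G/\sqrt N+12G\sqrt{I/N}\le16G\sqrt{I/N}$. Thus the trial is accepted.

**Claim 3.** Almost surely, for all large $j$,

$$\|\hat c_j-c_j\|\le\max\{4\delta_j,\ 2^{1-I_j/2}D\}. \tag{10}$$

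By Claim 2 and a union bound over sets of trials, stage $j$ has at least $I/2$ bad trials with probability at most

$$2^Ie^{-4I^2}\le e^{-3I^2}\le(j+2)^{-3}.$$

By the Borel–Cantelli lemma, a.s. all late stages have fewer than $I/2$ bad trials. Consider such a stage, and let $\hat r$ be the radius of its last accepted trial. Then $\|\hat c_j-c_j\|\le\hat r$.

Every radius used in the stage is at least $\hat r/2$. So if some trial has $r<2\delta_j$, then $\hat r<4\delta_j$. Otherwise every rejected trial is bad, so more than $I/2$ trials are accepted and $\hat r\le2^{1-I/2}D$. This proves (10).

By Theorem 3.1, a.s. $c_j\to y^*\in S\subset S_D$, and hence $\delta_j\to0$. Since $I_j\to\infty$, estimate (10) gives $\hat c_j\to y^*$. ∎

If one takes $I_j=1$, Claim 1 gives the classical bound $O(GD/\sqrt n)$, but the convergence proof is lost. The next theorem shows that no method can have both.

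Let $H=\mathbb R$, $C=[-1,1]$ and $f_\beta(x,z)=\beta(x-z)$ with $|\beta|\le1$. The $n$-th oracle call returns $-\zeta_n$, where the $\zeta_n\in\{-1,1\}$ are independent with mean $\beta$. These problems satisfy all hypotheses of Theorem 3.3 with $G=1$ and $D=2$, and $\operatorname{Gap}_D(x)=|\beta|-\beta x$. By a *method* we mean any sequence $\hat y_n\in[-1,1]$ of measurable functions of $\zeta_1,\dots,\zeta_n$ and an independent random seed.

**Theorem 3.4.** *Suppose that the outputs $\hat y_n$ of a method converge almost surely when $\beta=0$. Then $R_n:=\sup_{|\beta|\le1}\mathbb E_\beta\operatorname{Gap}_D(\hat y_n)$ satisfies*

$$\limsup_{n\to\infty}R_n\sqrt{\frac n{\ln\ln n}}\ge\frac1{20}.$$

*Proof.* A convergent sequence is eventually below $1/2$ or eventually above $-1/2$. By symmetry, we may therefore assume that for some $m$ the stopping time

$$\tau=\inf\{n\ge m:\hat y_n\ge1/2\}$$

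satisfies $\mathbb P_0(\tau=\infty)\ge1/3$.

After $n$ calls, the likelihood ratio of $\mathbb P_\beta$ to $\mathbb P_0$ is $\prod_{i\le n}(1+\beta\zeta_i)$. Under $\mathbb P_0$ it has mean one and second moment $(1+\beta^2)^n\le e^{n\beta^2}$. For an event $A$ determined by the seed and the first $n$ calls, the Cauchy–Schwarz inequality gives

$$|\mathbb P_\beta(A)-\mathbb P_0(A)|\le(e^{n\beta^2}-1)^{1/2},\qquad \mathbb P_\beta(A)^2\le e^{n\beta^2}\,\mathbb P_0(A). \tag{11}$$

Suppose the conclusion fails. Put $n_j=j!$ and $\beta_j=\sqrt{\ln j/n_j}$. Since $\ln\ln n_j/\ln j\to1$, we have $R_{n_j}\le\beta_j/20$ for large $j$. By Markov's inequality, for large $j$,

$$\mathbb P_{\beta_j}(\tau>n_j)\le\mathbb P_{\beta_j}(\hat y_{n_j}<1/2)\le2R_{n_j}/\beta_j\le1/10 .$$

As $n_{j-1}\beta_j^2=(\ln j)/j\to0$, the first inequality in (11) gives

$$\mathbb P_{\beta_j}(\tau>n_{j-1})\ge1/3-o(1).$$

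Hence $A_j=\{n_{j-1}<\tau\le n_j\}$ satisfies $\mathbb P_{\beta_j}(A_j)\ge1/5$ for large $j$. The second inequality in (11) now gives $\mathbb P_0(A_j)\ge1/(25j)$. This is impossible, because the events $A_j$ are disjoint. ∎

## 4 Examples

**Example 4.1 (the inertial term is essential).** Let $C=H$, let $J$ be a skew-adjoint isometry, and let $a:H\to(0,1]$ be any continuous function. Put

$$f(x,z)=a(x)\langle Jx,z-x\rangle .$$

Then $S=\{0\}$ and $0\in S_D$. Without inertia and without noise, the iteration is $x_{n+1}=x_n-\lambda_na(x_n)Jx_n$. It satisfies $\|x_{n+1}\|\ge\|x_n\|$, so it fails from every $x_1\ne0$, whatever the step sizes.

By Theorem 3.1, Algorithm 3.1 with $\lambda_n=1/n$ gives $y_n\to0$ a.s. This holds for an arbitrarily small total weight $\theta$, and under any unbiased noise of bounded variance.

**Example 4.2 (Nash–Cournot model with random data).** As in [22], let $C$ be a box in $\mathbb R^d$ and

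$$f(x,z)=\langle Px+Qz+b,z-x\rangle ,$$

with $Q$ and $P-Q$ positive semidefinite. Suppose that only independent, identically distributed samples $(P_n,Q_n,b_n)$ are observed, with mean $(P,Q,b)$ and finite second moments. Then $g_n=(P_n+Q_n)y_n+b_n$ and $\lambda_n=1/n$ satisfy Condition 3.1. Thus $\{y_n\}$ converges a.s. to an equilibrium, and every step is in closed form.

The method can also be run by the players of a game separately. Let $C=C_1\times\dots\times C_m$, where $C_i$ is a nonempty closed convex subset of a separable Hilbert space $H_i$. Let $\varphi_i:C\to\mathbb R$ be the continuous cost of player $i$. Each player runs Algorithm 3.1 on $C_i$ with its own samples $g_n^i$, whose conditional means are $v_n^i$. Only the step sizes are common. Write $y_n=(y_n^1,\dots,y_n^m)$.

**Theorem 4.1.** *Assume (B4). Suppose there are $u\in C$ and weights $r_i>0$, which the players need not know, such that a.s. for all $n$ and $i$:*

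(a) *$\varphi_i(z,y_n^{-i})-\varphi_i(y_n)\ge\langle v_n^i,z-y_n^i\rangle-\varepsilon_n$ for all $z\in C_i$;*

(b) *$\sum_ir_i\langle v_n^i,y_n^i-u^i\rangle\ge-\varepsilon_n$;*

(c) *$\mathbb E[\|g_n^i\|^2\mid\mathcal F_n]\le\sigma_n^2(1+\|y_n\|^2)$.*

*Then $\{y_n\}$ converges strongly to a Nash equilibrium almost surely.*

*Proof.* Write (2) for player $i$ with $z=u^i$, multiply by $r_i$, and sum over $i$. By (b) and (c), we obtain (3) and (4), with other constants, for $\sum_ir_iV_n^i(u^i)$ and $\sum_ir_i\Gamma_n^i$. So Claims 1 and 2 of Theorem 3.1 hold for each player, and $y_n\to y^*$ a.s.

The argument of Claim 3, with (a) in place of (B3), gives

$$\limsup_n\big[\varphi_i(z,y_n^{-i})-\varphi_i(y_n)\big]\ge0\qquad\forall z\in C_i .$$

By continuity, $y^*$ is a Nash equilibrium. ∎

**Example 4.3 (players who observe only their own costs).** Let $C_i\subset\mathbb R^{d_i}$ be compact and convex, and let it contain a ball $B(o_i,\rho)$ with $\rho>0$. Let $\varphi_i$ be convex in $x^i$, with Lipschitz gradient near $C$. Assume that, for some $u\in C$ and $r_i>0$,

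$$\sum_ir_i\langle\nabla_i\varphi_i(x),x^i-u^i\rangle\ge0\qquad\forall x\in C. \tag{12}$$

We use the one-point estimator of [4]. Put $\delta_n=\rho n^{-1/4}$. Player $i$ independently draws a uniform unit vector $\omega_n^i$ and plays

$$\tilde y_n^i=\Big(1-\frac{\delta_n}\rho\Big)y_n^i+\frac{\delta_n}\rho\big(o_i+\rho\,\omega_n^i\big)\in C_i .$$

It observes $\varphi_i(\tilde y_n)$ and sets $g_n^i=(d_i/\delta_n)\,\varphi_i(\tilde y_n)\,\omega_n^i$.

The vector $\omega_n^i$ has mean zero and covariance $\mathrm{Id}/d_i$. A first-order expansion at $y_n$ therefore gives $v_n^i=\nabla_i\varphi_i(y_n)+O(\delta_n)$. Hence (a)–(c) hold with $\varepsilon_n=O(n^{-1/4})$ and $\sigma_n=O(n^{1/4})$, and $\lambda_n=1/n$ satisfies (B4).

Since $\tilde y_n-y_n\to0$, the actions actually played converge a.s. to a Nash equilibrium. Convergence with such feedback was obtained for strictly monotone games in [4] and for monotone games in [21]. Here monotonicity is replaced by (12).

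## 5 Conclusions

Inertial terms clipped at a sequence of fixed radii turn a one-step stochastic subgradient method into an almost surely strongly convergent one. Besides the conditions on the oracle and the step sizes, this needs only a dual solution and norm upper semicontinuity. For bounded feasible sets and bounded unbiased samples, almost sure convergence on solvable pseudomonotone problems is compatible with the rate $O(\sqrt{\ln\ln n/n})$ on monotone problems, and with no rate of smaller order.

Two questions remain open. We do not know whether a comparable method exists with a bounded number of inertial vectors. We also do not know whether the rate of Theorem 3.3(i) is compatible with almost sure convergence when pseudomonotonicity is replaced by (B1).
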